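# Minimax Regret for Bidding in Repeated Second-Price Auctions with Dynamic Values and Aggregated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of a bidder in repeated second-price auctions whose value is a concave function of the time since its last win, and who sees rewards only as a total at the end of each episode. Over $N$ episodes, Heymann and Sakhi obtained regret $\widetilde O(N^{1/3})$ when the value curve and the distribution function of the competing bid have Lipschitz derivatives, and $O(\log N\log\log N)$ when both are piecewise linear. We show that the optimal rates are $\Theta(N^{1/5})$ and $\Theta(\log N)$, and that a bounded density can replace either regularity assumption on the competition. More generally, we find the exact order of the regret for every Hölder exponent $s\ge1$ of the value curve. It changes form at $s=3/2$ and at $s=2$, and it is $\Theta(N^{1/4})$ for curves that are only Lipschitz. The upper bounds come from a deterministic policy iteration scheme that never estimates the competition.

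## 1 Introduction

### 1.1 Dynamic values

Winning an item can make the next one less useful. An advertiser who has just shown a banner to a user gains little from showing it again at once, and the value of a display returns only with time. Such a bidder should bid below its current value, even under the second-price rule, because each win restarts the recovery.

Heymann, Gilotte and Chan-Renous [2] solved this planning problem in continuous time, given the value curve $k$ and the distribution function $q$ of the highest competing bid. Heymann and Sakhi [1] then asked how to bid when $k$ and $q$ must be learned from aggregated feedback. They feed confidence bounds on both functions to the planner of [2]. For smooth primitives this gives regret $\widetilde O(N^{1/3})$, while their lower bound is $\Omega(\log N)$.

In this work we close that gap, as well as the $\log\log N$ gap that remained for piecewise linear primitives.

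### 1.2 Contributions

We prove upper and lower bounds that agree up to constant factors. In the table, $s$ is the Hölder exponent of the concave curve $k$.

| Value curve | Upper bound in [1] | Minimax regret |
|---|---|---|
| Piecewise linear, known breakpoints | $O(\log N\log\log N)$ | $\Theta(\log N)$ |
| $s>2$ | $\widetilde O(N^{1/3})$ | $\Theta(N^{1/(2s+1)})$ |
| $s=2$ (Lipschitz derivative) | $\widetilde O(N^{1/3})$ | $\Theta(N^{1/5})$ |
| $3/2<s<2$ | none | $\Theta(N^{1/5})$ |
| $s=3/2$ | none | $\Theta(N^{1/5}\log N)$ |
| $1\le s<3/2$ | none | $\Theta(N^{1/(2s+2)})$ |

The upper bounds rest on two observations. First, concavity gives an explicit floor below the optimal bid. Auctions priced under this floor should be won anyway, so they provide an i.i.d. regression sample for $k$ at no cost. Second, the value function of the policy in use can be estimated directly from episode totals, and its distance to the Bellman value is of second order. This removes the need to estimate $q$ or to call a planner.

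The lower bounds all follow from one inequality. They hold even when $q$ is known and rewards are seen individually.

## 2 Related Work

Learning a static value in second-price auctions was studied by Weed, Perchet and Rigollet [3] and by Achddou, Cappé and Garivier [4]. The latter stress that small values are hard to learn because they are rarely observed. That effect is behind our rates for $s\le3/2$. Rewards that depend on the spacing of wins appear in discrete time in [5, 6], with regret bounds of square-root order. The recent benchmark [7] treats richer dynamics empirically.

The closest work is [1]. Its model is ours, and to our knowledge its bounds are the best available. We also take from it the idea that regret is quadratic in the bidding error. It uses this in the supremum norm, whereas the sharp rates require an integrated norm. Quadratic growth gives fast rates in other control problems too [8, 9].

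Several of our tools are classical. Error propagation in policy iteration is treated in [10], and its local quadratic convergence goes back to [11]. Our estimator of $k$ is penalized least squares [12] over dyadic partitions [13], with the subdivision rule of [14]. Regression under a vanishing design density is studied in [15, 16], and our boundary scale $n^{-1/(2s+2)}$ is that of [15]. Regret lower bounds through the van Trees inequality [17], with the Fisher information controlled by the regret itself, were developed in pricing [18] and adaptive control [19].

## 3 Setting

### 3.1 Dynamic values

We use the model of [1]. An episode lasts an exponential time of rate $\gamma$, during which auctions arrive as a Poisson process of rate $\mu$. Both rates are known. The highest competing bids, or *prices*, are nonnegative and i.i.d. with continuous distribution function $q$. Durations, arrivals and prices are independent.

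The *age* is the time since the last win, and it equals $0$ when an episode starts. A policy is a measurable map $\pi:[0,\infty)\to[0,1]$ from ages to bids. An auction at age $\tau$ with price $P$ is won if $\pi(\tau)>P$. It then yields $k(\tau)+\varepsilon-P$, and the age returns to $0$. Given $\tau$, the noise $\varepsilon$ is centered, $\sigma$-sub-Gaussian and independent of everything else.

The bidder observes the auction times, its wins, the prices it pays, and the total payoff $X$ of the episode.

As in [1], the value stops changing after a known age, which we take as the unit of time. A *value curve* is thus a continuous, concave, nondecreasing function $k:[0,\infty)\to[0,1]$ that is constant on $[1,\infty)$.

Let $V^\pi(t)$ be the expected remaining payoff of $\pi$ from age $t$, and let $V^\star=\sup_\pi V^\pi$. An episode contains $\mu/\gamma$ auctions on average, so $|V^\pi|\le\mu/\gamma$. An algorithm chooses the policy $\pi_n$ of episode $n$ from earlier observations, and
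$$\operatorname{Regret}(N)=\sum_{n=1}^N\big(V^\star(0)-V^{\pi_n}(0)\big).$$

### 3.2 Preliminaries and theoretical solution

The time $\Delta$ until the next event is exponential of rate $\mu+\gamma$. That event is an auction with probability $\lambda=\mu/(\mu+\gamma)$, and otherwise it ends the episode. For a bounded measurable $W$, set
$$U(v,b)=\int_0^b(v-p)\,dq(p),\qquad g_W=k+W(0)-W,$$
$$T_\pi W(t)=\lambda\,\mathbb E\big[W(t+\Delta)+U\big(g_W(t+\Delta),\pi(t+\Delta)\big)\big].$$
The identity
$$W(t)+U(g_W(t),b)=(1-q(b))W(t)+q(b)\big(k(t)+W(0)\big)-\int_0^bp\,dq(p)\tag{1}$$
shows that $T_\pi$ is monotone and that $T_\pi(W+a)=T_\pi W+\lambda a$ for constants $a$. Hence $T_\pi$ and $T=\max_\pi T_\pi$ are $\lambda$-contractions in the supremum norm. Their fixed points are $V^\pi$ and $V^\star$.

Over any closed interval of bids, $U(v,\cdot)$ is maximized at the point nearest to $v$.

**Lemma 3.1.** *For every value curve, $V^\star$ is constant on $[1,\infty)$, the policy $\pi^\star=k+V^\star(0)-V^\star$ is optimal, and*
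$$(1-\lambda)k\le\pi^\star\le k.$$

**Proof:** See Appendix B.1.

The formula for $\pi^\star$ is due to [2]. We use the left inequality in the algorithm and the right one in the lower bound.

## 4 Learning tools

### 4.1 Further assumptions and notations

We assume throughout that
$$q(b)\ge\alpha b\quad\text{and}\quad|q(b)-q(b')|\le L|b-b'|\qquad\text{for }b,b'\in[0,1],$$
with $\alpha>0$. The first condition is a standing assumption of [1]. It is stated there on $[0,k(1)]$, and it extends to $[0,1]$ after multiplying $\alpha$ by $k(1)$. The second holds for both the piecewise linear and the smooth $q$ of [1].

Fix $\kappa>0$. We consider two kinds of classes of value curves with $k(1)\ge\kappa$.

- For a grid $\mathbf t=(0=t_0<\dots<t_m=1)$, the class $\mathcal K_{\mathbf t}$ contains the curves that are affine on each $[t_{i-1},t_i]$. We put $G=\sum_{i=1}^m1/t_i$.
- For $s\ge1$ and $p=\lceil s\rceil-1$, the class $\mathcal K_s$ contains the curves with $|k^{(p)}(t)-k^{(p)}(t')|\le H|t-t'|^{s-p}$ on $[0,1]$. The smooth class of [1] corresponds to $s=2$.

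The rate attached to $\mathcal K_s$ is
$$\mathcal R_s(N)=\begin{cases}N^{1/(2s+2)},&1\le s<3/2,\\ N^{1/5}\log N,&s=3/2,\\ N^{1/5},&3/2<s\le2,\\ N^{1/(2s+1)},&s\ge2.\end{cases}$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $\mu,\gamma,\sigma,\alpha,L,\kappa,s,H$. They never depend on the grid. Our algorithm may be tuned with these parameters, just as that of [1] uses $k(1)$ and problem-dependent confidence widths. Remark 5.3 removes the knowledge of $\kappa$.

A function on $[0,1]$ is identified with its extension by a constant to $[1,\infty)$. Let $\nu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For any such function $h\ge0$ and any $t\ge0$,
$$\mathbb E\,h(t+\Delta)\le(1+\mu+\gamma)\int h\,d\nu.\tag{2}$$
For a random variable $Z$, write $\|Z\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|Z|/a}\le2\}$.

### 4.2 Inexact improvement theorem

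Define the *floor*
$$\phi(t)=(1-\lambda)\kappa\min(t,1).$$
Call a policy *admissible* if it is constant on $[1,\infty)$ and lies between $\phi$ and $1$. Concavity gives $k(t)\ge\kappa\min(t,1)$, so $\pi^\star$ is admissible by Lemma 3.1. Let $\Pi g=\min(1,\max(\phi,g))$ and $e(\pi)=\|V^\star-V^\pi\|_\infty$.

**Theorem 4.1 (Inexact improvement).** *There is a constant $C_0$ such that, for every admissible $\pi$ and every bounded measurable $\hat g$ on $[0,1]$,*
$$e(\Pi\hat g)\le\min\{\lambda e(\pi),\,C_0e(\pi)^2\}+C_0\|\hat g-g_{V^\pi}\|^2.$$

**Proof:** See Appendix B.2.

The estimation error enters only through its squared $L^2$ norm. The target $g_{V^\pi}=k+V^\pi(0)-V^\pi$ involves $k$ and $V^\pi$, and both can be estimated while playing $\pi$. In the next two subsections, the data are $n\ge2$ episodes played with one admissible policy $\pi$.

### 4.3 Estimator for $k$

**Data.** Call an episode *clean* if it contains exactly one auction, at some time $\tau$, and its price $P$ is below $\phi(\tau)$. Every admissible policy wins that auction and sees $P$. Clean episodes can therefore be recognized, and each reveals
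$$x=\min(\tau,1),\qquad Y=X+P=k(x)+\varepsilon.$$
The law of these observations does not depend on $\pi$.

**Representation.** We divide $[0,1]$ into *blocks* and use piecewise polynomials of degree at most $d$.

- For $\mathcal K_{\mathbf t}$, take $d=1$. The blocks are the intervals $[t_{i-1},t_i)$ and the point $\{1\}$. They are not subdivided.
- For $\mathcal K_s$, take $d=\max(1,\lceil s\rceil-1)$. Let $a_0$ be the largest power of two not exceeding $n^{-1/(2s+2)}$. The blocks are $[0,a_0)$, $\{1\}$, and the intervals $[a,2a)$ for $a=a_0,2a_0,\dots,1/2$. Only the intervals $[a,2a)$ may be subdivided, by repeated halving.

For a cell $J$, put $|g|_J^2=\int_Jx\,g(x)^2\,d\nu(x)$. Among the polynomials of degree at most $d$ that are bounded by $2$ in absolute value on $J$, fix a maximal $n^{-1/2}$-separated set $\mathcal N_J$ for this norm.

**Estimation.** On a block $B$, a *candidate* is a pair $(\mathcal P,g)$, where $\mathcal P$ is an allowed partition of $B$ and $g|_J\in\mathcal N_J$ for all $J\in\mathcal P$. The estimator $\hat k$ on $B$ minimizes
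$$\sum_{i\text{ clean},\ x_i\in B}(Y_i-g(x_i))^2+A|\mathcal P|$$
over candidates. The constant $A$ is fixed in Appendix C. A minimizer exists because there are finitely many candidates of each size $|\mathcal P|$.

**Proposition 4.2 (Concentration of $\hat k$).** *The variable $n\|\hat k-k\|^2$ has $\psi_1$-norm at most $CG$ if $k\in\mathcal K_{\mathbf t}$, and at most $C\mathcal R_s(n)$ if $k\in\mathcal K_s$.*

**Proof:** See Appendix C.

### 4.4 Estimator for $V^\pi$

An episode that reaches time $t$ without any auction is a fresh start from age $t$. Let $X_i$ be the payoff of episode $i$ and $\tau_i$ the time of its first auction, with $\tau_i=0$ if there is none. For $t\in[0,1]$, let $\hat V(t)$ be
$$\frac{e^{(\mu+\gamma)t}}n\sum_{i=1}^nX_i\,\mathbb 1\{\tau_i>t\},$$
clipped to $[-\mu/\gamma,\mu/\gamma]$.

**Proposition 4.3 (Concentration of $\hat V$).** *Both $n(\hat V(0)-V^\pi(0))^2$ and $n\|\hat V-V^\pi\|^2$ have $\psi_1$-norm at most $C$.*

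**Proof:** See Appendix D.

## 5 Learning algorithm

### 5.1 Policy iteration above a floor

> **Algorithm 1.** Set $\pi^{(1)}=\phi$. For $j=1,2,\dots$:
> 1. Play $\pi^{(j)}$ for $2^j$ episodes.
> 2. Compute $\hat k_j$ and $\hat V_j$ from these episodes.
> 3. Set $\pi^{(j+1)}=\Pi\big(\hat k_j+\hat V_j(0)-\hat V_j\big)$.

The algorithm is deterministic, does not know $N$, and changes its policy $O(\log N)$ times.

**Theorem 5.1 (Upper bounds).** *Let $N\ge2$. With the estimator of the corresponding class, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Regret}(N)\le\begin{cases}C\,G\log N&\text{for every }k\in\mathcal K_{\mathbf t},\\ C\,\mathcal R_s(N)&\text{for every }k\in\mathcal K_s,\ s\ge1.\end{cases}$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$, $\operatorname{Regret}(N)$ is at most $\log(2/\delta)$ times the same bound.*

**Proof:** See Appendix E.

**Remark 5.2.** For $s=2$ the bound is $O(N^{1/5})$. On a uniform grid, $G\asymp m\log(2m)$, whereas the estimation bounds of [1] lead to a factor $m^2$.

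**Remark 5.3 (Unknown $\kappa$).** If $N$ is known, the bounds in expectation hold without knowing $\kappa$, with constants depending on $k(1)>0$. It suffices to add a stopping rule in the spirit of [4].

Bid $1$, and record the values $Y_1,Y_2,\dots$ of the episodes whose only auction is won after age $1$. They are i.i.d. with mean $k(1)$. Stop at the first $i$ with $\bar Y_i\ge2r_i$, where $r_i=2\sigma\sqrt{\log N/i}$. Then run Algorithm 1 with $\kappa$ equal to $\min(1,\bar Y_i/2)$ rounded down to a power of two.

With probability at least $1-2/N$, we have $|\bar Y_i-k(1)|\le r_i$ for all $i\le N$. On this event the rule has stopped by the time $3r_i\le k(1)$, and $k(1)/6\le\kappa\le k(1)$. The added expected regret is $O(\log N)$.

### 5.2 Lower bound

In this subsection, $q$ is any fixed distribution function with density between $\alpha$ and $L$ on $[0,1]$, and the noise is Gaussian with variance $\sigma^2>0$. The algorithm may randomize, know $q$, and observe the reward of every auction it wins.

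**Proposition 5.4.** *Suppose that $k_\theta=k_0+\sum_{i=1}^M\theta_i\chi_i$ is a value curve for every $\theta\in[-1,1]^M$. Suppose also that the sets $J_i=\{\chi_i\ne0\}$ are nonempty and disjoint, and that $k_\theta\le v_i$ on $J_i$ for all $\theta$. Then every algorithm satisfies*
$$\sup_\theta\mathbb E_\theta\operatorname{Regret}(N)\ge c\sum_{i=1}^M\frac{\log\big(1+Nv_i\|\chi_i\|^2\big)}{v_i},$$
*where $c$ depends only on $\mu,\gamma,\sigma,\alpha,L$.*

**Proof:** See Appendix F.1.

An unknown parameter located where the value is at most $v$ thus costs order $1/v$, because a good bidder wins there with probability $O(v)$. Overbidding to collect more data does not avoid this cost.

**Theorem 5.5 (Lower bounds).** *Let $\kappa\le1/4$ and $H\ge1$. Every algorithm satisfies the following.*

1. *$\sup_{k\in\mathcal K_s}\mathbb E\operatorname{Regret}(N)\ge c\,\mathcal R_s(N)$ for all $s\ge1$ and $N\ge2$.*
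2. *$\sup_{k\in\mathcal K_{\mathbf t}}\mathbb E\operatorname{Regret}(N)\ge c\,G\log N$ for all $N\ge N_0(\mathbf t)$.*
3. *Over constant value curves, with no lower bound on $k(1)$, $\sup_k\mathbb E\operatorname{Regret}(N)\ge cN^{1/3}$ for all $N\ge8$.*

**Proof:** See Appendix F.2.

Parts 1 and 2 show that Theorem 5.1 is optimal, including its dependence on the grid. Part 3 shows that the condition $k(1)\ge\kappa$ cannot be dropped from a uniform bound.

## 6 Limitations and Future Work

We kept two assumptions of [1]: the value stops changing at a finite age, and $q(b)\ge\alpha b$. The second excludes reserve prices, for which the floor would have to be learned.

Our lower bounds for $s\le3/2$, the factor $G$, and part 3 of Theorem 5.5 use noise that does not shrink with the value. The model allows this, but the static results of [4] suggest that smaller regret is possible with Bernoulli rewards.

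Finally, the algorithm is tuned to $s$ and fits $k$ on clean episodes only. This loses nothing in the rate, but a practical implementation should use all the data. We have not optimized constants or run experiments.

## Appendix Outline

- A. Concentration and information lemmata
- B. Proofs on the theoretical solution
- C. Proofs for Section 4.3 (concentration of $\hat k$)
- D. Proofs for Section 4.4 (concentration of $\hat V$)
- E. Analysis of the algorithm
- F. Analysis of the lower bound

## A Concentration and Information Lemmata

We use two standard results.

**Lemma A.1** ([20, §2.7–2.8]). *The map $\|\cdot\|_{\psi_1}$ is a norm, and the following hold with absolute constants.*

1. *If $\|Z\|_{\psi_1}\le a$, then $\mathbb E|Z|\le a$ and $\mathbb P(|Z|>a\log(2/\delta))\le\delta$.*
2. *If $\mathbb P(|Z|>a(1+y))\le2e^{-y}$ for all $y\ge0$, then $\|Z\|_{\psi_1}\le Ca$.*
3. *(Bernstein) The mean $\bar Z$ of $n$ i.i.d. variables of $\psi_1$-norm at most $a$ satisfies $\mathbb P(|\bar Z-\mathbb E\bar Z|>ay)\le2e^{-cn\min(y,y^2)}$.*

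**Lemma A.2** (van Trees inequality [17]). *Let $\vartheta$ have a $C^1$ density $w$ on $[-1,1]$ that vanishes at $\pm1$. Let the data have a density that is absolutely continuous in $\vartheta$, with centered score and Fisher information $I(\vartheta)$. Then every estimator $\tilde\vartheta$ satisfies*
$$\mathbb E(\tilde\vartheta-\vartheta)^2\ge\Big(\mathbb EI(\vartheta)+\int (w')^2/w\Big)^{-1}.$$

## B Proofs on the Theoretical Solution

### B.1 Proof of Lemma 3.1

Let $\mathcal W$ be the set of bounded functions $W$ such that
$$0\le W(t')-W(t)\le\lambda\big(k(t')-k(t)\big)\qquad\text{for all }t\le t'.$$
It is closed and contains $0$.

Take $W\in\mathcal W$. For fixed $b$, the right side of (1) is a convex combination of $W(t)$ and $k(t)$, plus a constant. Its increments in $t$ therefore lie between $0$ and those of $k$. The same is true of its maximum over $b\in[0,1]$. By concavity of $k$,
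$$0\le TW(t')-TW(t)\le\lambda\,\mathbb E[k(t'+\Delta)-k(t+\Delta)]\le\lambda\big(k(t')-k(t)\big).$$

Thus $T$ preserves $\mathcal W$, and so $V^\star\in\mathcal W$. In particular, $V^\star$ is constant on $[1,\infty)$ and $0\le V^\star-V^\star(0)\le\lambda k$. It follows that $(1-\lambda)k\le g_{V^\star}\le k$. The function $g_{V^\star}$ is then a policy, and it attains the maximum in $TV^\star$. Hence it is optimal. ∎

### B.2 Proof of Theorem 4.1

Write $\pi'=\Pi\hat g$ and $\zeta=\|\hat g-g_{V^\pi}\|^2$.

At a fixed age $t$, $\Pi$ is the projection onto $[\phi(t),1]$. For real $v,\hat v$, either $\Pi v=\Pi\hat v$, or the interval between them lies inside the interval between $v$ and $\hat v$. So for every $b\in[\phi(t),1]$,
$$U(v,b)-U(v,\Pi\hat v)\le\int_{\Pi\hat v}^{\Pi v}(v-p)\,dq(p)\le\frac L2(v-\hat v)^2.$$
Together with (2), this gives, for every admissible $\tilde\pi$ and every bounded $W$ that is constant on $[1,\infty)$,
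$$T_{\pi'}W\ge T_{\tilde\pi}W-C\|\hat g-g_W\|^2.\tag{3}$$
Iterating $T_{\pi'}$ also shows that, for a constant $\eta\ge0$,
$$T_{\pi'}W\ge W-\eta\quad\Longrightarrow\quad V^{\pi'}\ge W-\frac\eta{1-\lambda}.\tag{4}$$

*Quadratic bound.* Apply (3) with $W=V^\star$ and $\tilde\pi=\pi^\star$, and then (4). Since $\|g_{V^\pi}-\pi^\star\|_\infty\le2e(\pi)$,
$$e(\pi')\le C\|\hat g-\pi^\star\|^2\le C\big(\zeta+e(\pi)^2\big).$$

*Linear bound.* Take $W=V^\pi$. It is constant on $[1,\infty)$ because $T_\pi$ preserves that property. With $\tilde\pi=\pi$, (3) and (4) give $V^{\pi'}\ge V^\pi-C\zeta$. Apply $T_{\pi'}$ to this inequality, and use (3) with $\tilde\pi=\pi^\star$:
$$V^{\pi'}\ge T_{\pi'}V^\pi-C\zeta\ge T_{\pi^\star}V^\pi-C'\zeta\ge V^\star-\lambda e(\pi)-C'\zeta.$$
The two bounds together prove the theorem. ∎

## C Proofs for Section 4.3 (concentration of $\hat k$)

We bound the error on one block, then the approximation error, and then sum over blocks.

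The measure $\mathbb P(\text{clean},\,x\in\cdot)$ has a density $\rho$ with respect to $\nu$, namely
$$\rho(x)=\mu(1-\lambda)e^{-(\mu+\gamma)x}q(\phi(x))\quad(x<1),\qquad\rho(1)=\lambda(1-\lambda)e^{-(\mu+\gamma)}q(\phi(1)).$$
Since $\alpha b\le q(b)\le Lb$,
$$cx\le\rho(x)\le Cx.\tag{5}$$

**Lemma C.1 (One block).** *Let $B$ be a block and $v=\sup B$. Suppose that $B$ has an allowed partition into $D$ cells, on each of which $k$ is uniformly within $\epsilon$ of a polynomial of degree at most $d$. Then*
$$\Big\|\int_B(\hat k-k)^2d\nu\Big\|_{\psi_1}\le C\Big(\nu(B)\epsilon^2+\frac D{nv}\Big).$$

*Proof.* **Exponential moments.** For a candidate $(\mathcal P,g)$, let $h=g-k$, so that $|h|\le3$. Put
$$S(g)=\sum_{i\text{ clean},\ x_i\in B}\big(h(x_i)^2-2\varepsilon_ih(x_i)\big).$$
The estimator minimizes $S(g)+A|\mathcal P|$.

Let $\omega=\min\{1/(4\sigma^2),1/14\}$. Given that an episode is clean and given $x$, its summand $Z$ satisfies
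$$\mathbb Ee^{-\omega Z}\le e^{-\omega h(x)^2/2},\qquad\mathbb Ee^{\omega Z}\le e^{3\omega h(x)^2/2}.$$
Both exponents are at most $1$ in absolute value. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. By (5) and the independence of episodes, there are constants $c_1,C_1$ with
$$\mathbb Ee^{-\omega S(g)}\le e^{-2c_1n|g-k|_B^2},\qquad\mathbb Ee^{\omega S(g)}\le e^{C_1n|g-k|_B^2}.\tag{6}$$

**Counting candidates.** The elements $p\in\mathcal N_J$ with $|p-k|_J<(i+1)/\sqrt n$ lie in a ball of radius $2(i+1)/\sqrt n$, in a space of dimension at most $d+1$. They are $n^{-1/2}$-separated, so a volume comparison bounds their number by $(4i+5)^{d+1}$. Hence
$$\sum_{p\in\mathcal N_J}e^{-c_1n|p-k|_J^2}\le\sum_{i\ge0}(4i+5)^{d+1}e^{-c_1i^2}=:C_2.$$
Set $A=\omega^{-1}\log(8C_2)$. There are at most $4^l$ allowed partitions with $l$ cells, and for each partition the sum over $g$ factorizes over cells. By (6),
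$$\mathbb E\sum_{(\mathcal P,g)}\exp\Big(c_1n|g-k|_B^2-\omega S(g)-\omega A|\mathcal P|\Big)\le\sum_{l\ge1}\Big(\frac{4C_2}{8C_2}\Big)^l=1.$$
By Markov's inequality, with probability at least $1-e^{-y}$, all candidates satisfy
$$c_1n|g-k|_B^2\le\omega\big(S(g)+A|\mathcal P|\big)+y.\tag{7}$$

**Comparison.** We may assume $\epsilon\le1$, because the zero polynomial is within $1$ of $k$. The approximating polynomials are then bounded by $2$. By maximality, each is within $n^{-1/2}$ of its set $\mathcal N_J$. This gives a candidate $g^\circ$ with $D$ cells and
$$|g^\circ-k|_B^2\le2v\nu(B)\epsilon^2+2D/n.$$
By (6), $\omega S(g^\circ)\le C_1n|g^\circ-k|_B^2+y$ with probability at least $1-e^{-y}$. Apply (7) to the minimizer and compare its criterion with that of $g^\circ$. With probability at least $1-2e^{-y}$,
$$|\hat k-k|_B^2\le C\Big(v\nu(B)\epsilon^2+\frac{D+y}n\Big).\tag{8}$$

**Removing the weight.** If $B=[a,2a)$ or $B=\{1\}$, then $x\ge v/2$ on $B$. So $\int_B(\hat k-k)^2d\nu\le(2/v)|\hat k-k|_B^2$.

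Any other block is an interval that is not subdivided. Let $p$ be the approximating polynomial on it. Then $\hat k-p$ is a polynomial of degree at most $d$. By equivalence of norms and rescaling, the integral of its square over $B$ is at most $C$ times the integral over the right half of $B$, where $x\ge v/2$. Thus
$$\int_B(\hat k-p)^2d\nu\le\frac Cv|\hat k-p|_B^2\le\frac{2C}v|\hat k-k|_B^2+2C\nu(B)\epsilon^2.$$
Also $\int_B(p-k)^2d\nu\le\nu(B)\epsilon^2$. In every case, (8) and Lemma A.1(2) give the claim. ∎

For the rest of the paper, let $r=\max(s,2)$.

**Lemma C.2 (Approximation).** *Let $k\in\mathcal K_s$, let $0<a\le1/2$, and let $D\ge1$ be an integer. Repeated halving of $[a,2a)$ yields a partition into at most $5D$ cells, on each of which $k$ is uniformly within $Ha^sD^{-r}$ of a polynomial of degree at most $d$.*

*Proof.* If $s\ge2$, use between $D$ and $2D$ equal cells, and Taylor polynomials.

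Let $s<2$. For $J=[u,v)$, put $\delta(J)=k'(u+)-k'(v-)\ge0$. On $J$, the curve is within $|J|\delta(J)$ of its chord. By concavity, the sum of $\delta(J)$ over disjoint cells of $[a,2a)$ is at most $\delta([a,2a))\le Ha^{s-1}$. For $s=1$, the last inequality holds because all slopes lie in $[0,H]$.

Halve a cell whenever $|J|\delta(J)>Ha^sD^{-2}$. A cell halved at depth $i$ has $\delta(J)>Ha^{s-1}2^iD^{-2}$. There are thus at most $\min(2^i,D^22^{-i})$ such cells. The sum of these numbers over $i\ge0$ is at most $4D$, so the process ends with at most $4D+1$ cells. ∎

**Proof of Proposition 4.2.** For $\mathcal K_{\mathbf t}$, apply Lemma C.1 to each block with $D=1$ and $\epsilon=0$. The triangle inequality gives the bound $C(1+G)\le2CG$.

For $\mathcal K_s$, set
$$D_a=\Big\lceil(na^{2s+2})^{1/(2r+1)}\Big\rceil,\qquad a=a_0,2a_0,\dots,1/2.\tag{9}$$
Then $a^{2s+1}D_a^{-2r}\le D_a/(na)$. By Lemmas C.1 and C.2, the block $[a,2a)$ contributes at most $CD_a/a$ to the $\psi_1$-norm of $n\|\hat k-k\|^2$.

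On $[0,a_0)$, a Taylor polynomial has error at most $Ha_0^s$. This block contributes at most $C(na_0^{2s+1}+1/a_0)\le2C/a_0$. The block $\{1\}$ contributes at most $C$. The total is therefore at most $C\sum_aD_a/a$.

Since $na_0^{2s+2}\asymp1$, the ceiling in (9) changes only constants, and
$$\sum_a\frac{D_a}a\asymp n^{1/(2r+1)}\sum_aa^{(2s+1-2r)/(2r+1)}\asymp\mathcal R_s(n).\tag{10}$$
The last step has three cases.

- If $s>3/2$, the exponent of $a$ is positive, and the sum over $a$ is of order $1$.
- If $s=3/2$, the exponent is zero, and the sum is of order $\log n$.
- If $s<3/2$, the term $a=a_0$ dominates, and $n^{1/5}a_0^{(2s-3)/5}\asymp n^{1/(2s+2)}$. ∎

## D Proofs for Section 4.4 (concentration of $\hat V$)

**Proof of Proposition 4.3.** Fix $t\in[0,1]$. Let $E_t$ be the event that the episode is still running at time $t$ and has had no auction. Then $\mathbb P(E_t)=e^{-(\mu+\gamma)t}$, and $\mathbb E[X\mid E_t]=V^\pi(t)$ by memorylessness. An episode without auctions has $X=0$, so $X\mathbb 1_{E_t}=X\mathbb 1\{\tau>t\}$. Before clipping, $\hat V(t)$ is therefore unbiased.

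The number $K$ of auctions in an episode satisfies $\mathbb P(K=i)=(1-\lambda)\lambda^i$. Conditioning on the arrival times and prices gives
$$\mathbb Ee^{\pm uX}\le\mathbb Ee^{K(u+\sigma^2u^2/2)},$$
which is finite for small $u>0$ and does not depend on $\pi$. Hence $\|X\|_{\psi_1}\le C$.

Clipping does not increase the error, and it bounds the error by $2\mu/\gamma$. Bernstein's inequality then gives $\mathbb P(|\hat V(t)-V^\pi(t)|>y)\le2e^{-cny^2}$ for all $y>0$. By Lemma A.1(2),
$$\mathbb E\exp\big(n(\hat V(t)-V^\pi(t))^2/C\big)\le2\qquad\text{for all }t\in[0,1].$$
The case $t=0$ is the first claim. Jensen's inequality for the probability measure $\nu/2$ gives the second. ∎

## E Analysis of the Algorithm

Phase lengths double, so the contraction factor $\lambda$ alone would not control the accumulated error. The quadratic term in Theorem 4.1 does.

**Lemma E.1.** *Let $\Psi(z)=\min(\lambda z,C_0z^2)$. Suppose that $0\le e_j\le2\mu/\gamma$, $\xi_j\ge0$ and $e_{j+1}\le\Psi(e_j)+\xi_j$ for all $j\ge1$. Then, for every $F\ge1$,*
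$$\sum_{j=1}^F2^je_j\le C\Big(1+\sum_{j=1}^{F-1}2^j\xi_j\Big).$$

*Proof.* Choose an integer $l_0\ge1$ with $\lambda^{l_0}\cdot2\mu/\gamma\le1/(8C_0)$, and let $l=3l_0$. Starting from $z\le2\mu/\gamma$, the first $l_0$ applications of $\Psi$ bring the value to at most $\min(z,1/(8C_0))$. Each later application divides it by at least $8$. So the $l$-th iterate satisfies $\Psi^l(z)\le8^{-2l_0}z=4^{-l}z$.

The map $\Psi$ is nondecreasing and $2$-Lipschitz on $[0,\infty)$. By induction,
$$e_{j+l}\le\Psi^l(e_j)+2^l\sum_{i=j}^{j+l-1}\xi_i\le4^{-l}e_j+2^l\sum_{i=j}^{j+l-1}\xi_i.$$
Multiply by $2^{j+l}$ and sum over $j\le F-l$. With $\Sigma=\sum_{j\le F}2^je_j$, we get
$$\Sigma\le2^{l+2}\frac\mu\gamma+2^{-l}\Sigma+l4^l\sum_{i<F}2^i\xi_i.$$
Rearranging proves the claim. ∎

**Proof of Theorem 5.1.** Let $e_j=e(\pi^{(j)})$ and
$$\zeta_j=\big\|\hat k_j+\hat V_j(0)-\hat V_j-g_{V^{\pi^{(j)}}}\big\|^2.$$
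Every $\pi^{(j)}$ is admissible, so Theorem 4.1 gives $e_{j+1}\le\Psi(e_j)+C_0\zeta_j$. The first $N$ episodes lie in the first $F=\lfloor\log_2(N+1)\rfloor$ phases. By Lemma E.1, on every sample path,
$$\operatorname{Regret}(N)\le\sum_{j=1}^F2^je_j\le C\Big(1+\sum_{j=1}^{F-1}2^j\zeta_j\Big).$$

Apply Propositions 4.2 and 4.3 conditionally on the earlier phases. Their bounds are deterministic, so they also hold unconditionally. Thus $\|2^j\zeta_j\|_{\psi_1}$ is at most $CG$ on $\mathcal K_{\mathbf t}$ and at most $C\mathcal R_s(2^j)$ on $\mathcal K_s$.

We have $F\le C\log N$ and $\sum_{j<F}\mathcal R_s(2^j)\le C\mathcal R_s(N)$. By the triangle inequality, $\|\operatorname{Regret}(N)\|_{\psi_1}$ is at most $CG\log N$ and $C\mathcal R_s(N)$ respectively. Lemma A.1(1) gives both assertions. ∎

## F Analysis of the Lower Bound

We first show that a policy with small regret determines an accurate estimate of $k$.

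**Lemma F.1.** *Let $q$ have density at least $\alpha$ on $[0,1]$. For every value curve $k$ and every policy $\pi$,*
$$V^\star(0)-V^\pi(0)\ge\frac\alpha2\,\mathbb E\sum_\tau\big(\pi(\tau)-\pi^\star(\tau)\big)^2,\tag{11}$$
*where $\tau$ runs over the ages at the auctions of an episode played with $\pi$. Moreover, there is a function $\tilde k_\pi$, determined by $\pi,q,\mu,\gamma$ alone, such that*
$$\|\tilde k_\pi-k\|^2\le C\big(V^\star(0)-V^\pi(0)\big).\tag{12}$$

*Proof.* Iterate the identity $V^\star-V^\pi=(V^\star-T_\pi V^\star)+(T_\pi V^\star-T_\pi V^\pi)$. The remainder after $i$ steps is $O(\lambda^i)$. Since $g_{V^\star}=\pi^\star$, this gives
$$V^\star(0)-V^\pi(0)=\mathbb E\sum_\tau\int_{\pi(\tau)}^{\pi^\star(\tau)}(\pi^\star(\tau)-p)\,dq(p),$$
and (11) follows.

Let $\bar\pi$ equal $\pi$ on $[0,1)$ and $\mathbb E[\pi(\Delta)\mid\Delta\ge1]$ on $[1,\infty)$. Keep only the first auction in (11), and apply Jensen's inequality on $\{\Delta\ge1\}$. We obtain $V^\star(0)-V^\pi(0)\ge c\|\bar\pi-\pi^\star\|^2$.

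The function $f(v)=U(v,v)=\int_0^vq(b)\,db$ is $1$-Lipschitz. Let $W$ be the unique bounded solution of
$$W(t)=\lambda\,\mathbb E\big[W(t+\Delta)+f(\bar\pi(t+\Delta))\big].$$
It does not depend on $k$, and it is constant on $[1,\infty)$. The function $V^\star$ solves the same equation with $\pi^\star$ in place of $\bar\pi$. By (2) and Cauchy–Schwarz,
$$\|W-V^\star\|_\infty\le\frac\lambda{1-\lambda}\sup_t\mathbb E|\bar\pi-\pi^\star|(t+\Delta)\le C\|\bar\pi-\pi^\star\|.$$
Since $k=\pi^\star+V^\star-V^\star(0)$, the function $\tilde k_\pi=\bar\pi+W-W(0)$ satisfies (12). ∎

### F.1 Proof of Proposition 5.4

Draw the $\theta_i$ independently from the density $w(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, for which $\int(w')^2/w=10$. All expectations below include this prior. Write $R=\mathbb E\operatorname{Regret}(N)$ and $z_i=\|\chi_i\|^2$.

**Regret bounds the estimation error.** The $\chi_i$ are orthogonal in $L^2(\nu)$. The variable $\tilde\theta_{n,i}=\langle\tilde k_{\pi_n}-k_0,\chi_i\rangle/z_i$ is an estimator of $\theta_i$ based on the first $n-1$ episodes. By (12) and Bessel's inequality,
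$$R\ge c\sum_{n=1}^N\sum_iz_i\,\mathbb E(\tilde\theta_{n,i}-\theta_i)^2.\tag{13}$$

Add to the data of these episodes all their durations and prices, the random seed of the algorithm, and the coordinates of $\theta$ other than $\theta_i$. The likelihood depends on $\theta_i$ only through the Gaussian densities of the finitely many rewards won. The score is $\sigma^{-2}\sum_{\text{wins}}\varepsilon\,\chi_i(\tau)$, a sum of martingale differences. Lemma A.2 gives
$$\mathbb E(\tilde\theta_{n,i}-\theta_i)^2\ge\frac1{10+I_{n,i}},\qquad I_{n,i}=\sigma^{-2}\,\mathbb E\sum_{\text{wins before episode }n}\chi_i(\tau)^2.\tag{14}$$

**Regret bounds the information.** Let $\Gamma_i$ be the expected sum of $(b-\pi^\star(\tau))^2$ over all auctions of the $N$ episodes with age $\tau\in J_i$, where $b$ is the bid placed. By (11),
$$\sum_i\Gamma_i\le2R/\alpha.$$
On $J_i$, Lemma 3.1 gives $\pi^\star\le k_\theta\le v_i$. A bid $b$ at such an age wins with probability
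$$q(b)\le L\big(v_i+|b-\pi^\star(\tau)|\big)\le L\Big(2v_i+\frac{(b-\pi^\star(\tau))^2}{v_i}\Big).$$
We have $|\chi_i|\le v_i$, because $0\le k_0\pm\chi_i\le v_i$ on $J_i$. Applying (2) at each successive auction, the expected sum of $\chi_i(\tau)^2$ over one episode is at most $\frac\lambda{1-\lambda}(1+\mu+\gamma)z_i$. Therefore
$$I_{n,i}\le Cv_i\big((n-1)z_i+\Gamma_i\big).\tag{15}$$

**Conclusion.** Combine (13), (14) and (15), and compare the sum over $n$ with an integral:
$$R\ge c\sum_i\sum_{n=0}^{N-1}\frac{z_i}{1+v_i\Gamma_i+nv_iz_i}\ge c\sum_i\frac1{v_i}\log\Big(1+\frac{Nv_iz_i}{1+v_i\Gamma_i}\Big).$$
For $x,y\ge0$ we have $\log(1+\frac x{1+y})\ge\log(1+x)-y$. Hence
$$R\ge c\sum_i\frac{\log(1+Nv_iz_i)}{v_i}-\frac{2c}\alpha R.$$
Move the last term to the left side. The supremum over $\theta$ is at least $R$, which proves the proposition. ∎

### F.2 Proof of Theorem 5.5

In each case we construct a family on $[0,1]$ and apply Proposition 5.4. Fix a nonzero $C^\infty$ function $\chi$ with compact support in $(0,1)$. The number $\eta>0$ is chosen small enough, independently of $N$.

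**Part 1, $s>1$.** Let $k_0(t)=t/2-t^{\min(s,2)}/8$. Take the blocks $[a,2a)$ and the integers $D_a$ of (9), with $n=N$. Cut each block into $D_a$ intervals $[u,u+h)$ of length $h=a/D_a$. On each of them place the perturbation
$$\eta\,a^sD_a^{-r}\,\chi\big((t-u)/h\big).$$

We check that every $k_\theta$ belongs to $\mathcal K_s$.

- If $s<2$, the second derivative of a perturbation is at most $C\eta a^{s-2}\le|k_0''(t)|$ in absolute value on $[a,2a)$. So $0\le-k_\theta''\le2|k_0''|$. Integrating gives $|k_\theta'(t)-k_\theta'(t')|\le\frac s4|t-t'|^{s-1}$.
- If $s\ge2$, the amplitude is $\eta h^s$, so the second derivative is at most $C\eta\le1/4=|k_0''|$ in absolute value. The supports are disjoint, so the total perturbation has Hölder constant at most $C\eta$. That of $k_0$ is at most $1/4$.

In both cases $k_\theta$ is concave and has Hölder constant at most $1$. It agrees with $k_0$ near $0$ and near $1$. Hence it is increasing, $k_\theta(1)=3/8$, and $0\le k_\theta(t)\le t/2$.

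We may therefore take $v_i=a$ for each perturbation in $[a,2a)$. Then
$$Nv_i\|\chi_i\|^2\asymp Na^{2s+2}D_a^{-2r-1}\asymp1.$$
By Proposition 5.4 and (10), the worst-case regret is at least $c\sum_aD_a/a\asymp\mathcal R_s(N)$.

**Part 1, $s=1$.** Let $a=N^{-1/4}/2$. Define $k_0$ by $k_0(0)=0$ and a slope that equals $1/2$ on $[0,a]$, falls linearly to $1/4$ on $[a,2a]$, and equals $1/4$ on $[2a,1]$. Use the single perturbation $\chi_1(t)=\eta a\chi(t/a-1)$.

Its second derivative is at most $C\eta/a\le1/(4a)$ in absolute value, so $k_\theta\in\mathcal K_1$ and $k_\theta(t)\le t/2$. With $v_1=a$ we have $Nv_1\|\chi_1\|^2\asymp Na^4\asymp1$. The worst-case regret is at least $c/a\asymp N^{1/4}$.

**Part 2.** Let $k_0$ interpolate $t_1/4+t/2-t^2/8$ linearly on the grid. Its slopes are positive and strictly decreasing. For $0\le i<m$, let $\chi_i$ be the piecewise linear function equal to $\eta$ at $t_i$ and to $0$ at the other grid points. Keep either the even or the odd indices, whichever gives $\sum1/t_{i+1}\ge G/2$. The retained sets $J_i$ are disjoint.

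If $\eta\le t_1/4$ is small enough, depending on the grid, then every $k_\theta$ lies in $\mathcal K_{\mathbf t}$. On $J_i$,
$$k_\theta\le t_1/4+t_{i+1}/2+\eta\le t_{i+1}=:v_i.$$
For $N\ge N_0(\mathbf t)$, each logarithm in Proposition 5.4 is at least $\frac12\log N$. The worst-case regret is then at least $cG\log N$.

**Part 3.** Take $k_0=\chi_1\equiv N^{-1/3}$ and $v_1=2N^{-1/3}$. Then $Nv_1\|\chi_1\|^2=4$, and the worst-case regret is at least $cN^{1/3}$. ∎
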